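# The size of consideration sets revealed by choice data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how few alternatives a decision maker with limited attention can be assumed to consider, given her choices from all menus drawn from $n$ items. Suppose that, under some preference compatible with the data, no menu reveals attention to more than $r$ items. Then the choices are explained by an attention filter whose consideration sets have at most $2^{O(r)}\log n$ items. The hypothesis is equivalent to one axiom, and for fixed $r$ the filter is computable in polynomial time from the menus with at most $2r$ items. The logarithm is needed already for $r=2$. Exact identification is harder. Explanations with at most $k$ considered items can be recovered from the menus with at most $3k$ items, but deciding whether one exists is NP-complete for $k=2$.

## Introduction

In the model of Masatlioglu, Nakajima, and Ozbay (2012), a decision maker (DM) selects the best item among those she notices, and withdrawing an unnoticed item does not alter what she notices. Any choice that fits the model can be explained by letting her notice everything that is not better than her selection. Consumers, however, appear to consider very few products (Hauser and Wernerfelt, 1990). An experimenter would thus like to know how small the consideration sets can be, and how to find them.

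Carpentiere and Petralia (2023) propose to read these sets from *switches*, that is, changes of choice caused by the removal of one unchosen item. They characterize the case in which the selected item and the items causing a switch already form an attention filter. Outside this case more items must be added, and each addition can force further ones in other menus.

We show that the additions can be kept under control. If at most $r$ items are revealed to be considered in each menu, then $2^{O(r)}\log n$ items suffice in all menus at once. For every fixed $r\ge2$ the order $\log n$ is exact. We then turn to the explanations of least size. They can be recovered from small menus, but finding one is NP-hard even when the DM considers only two items.

*Related literature.–* Geng and Özbay (2021) and Geng (2022) study two-stage procedures with a capacity limit, whereas Freer and Nosratabadi (2022) impose a floor on attention. De Clippel and Rozen (2021) show that testing limited attention is hard when menus are missing, and Akgün and Gerasimou (2026) approach the model by constraint programming. Our hardness result needs no missing information: it is caused by the size restriction.

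The paper also draws on computer science. Attention filters satisfy the same condition as stable compression schemes (Bousquet et al., 2020), and the number of switches is a one-sided version of the sensitivity of a Boolean function. Knop et al. (2021) study one-sided block sensitivity and use it, together with polynomial sparsity, to bound the number of coordinates that certify a value. Our hypothesis concerns single removals only. Moreover, our sets must agree across menus and cannot contain any item better than the chosen one. The proofs adapt a counting argument of Simon (1983), the maximal families of disjoint blocks of Nisan (1991), a halving argument in the style of Yannakakis (1991), and the majority rule of Gopalan et al. (2016).

Section 1 fixes notation. Section 2 bounds the size of consideration sets and examines the limits of the bound. Section 3 deals with exact identification. Proofs are collected in the Appendix.

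## 1. Preliminaries

The ground set $X$ has $n\ge 2$ items, and logarithms are in base 2. A *menu* is a nonempty subset of $X$. A *choice function* $c$ assigns an item $c(A)\in A$ to each menu $A$. We write $A\setminus y$ for $A\setminus\{y\}$.

**Definition 1** (Masatlioglu, Nakajima, and Ozbay, 2012). An *attention filter* $\Gamma$ assigns a nonempty set $\Gamma(A)\subseteq A$ to each menu, so that $\Gamma(A\setminus y)=\Gamma(A)$ whenever $y\in A\setminus\Gamma(A)$. An *explanation* of $c$ is a pair $(\Gamma,\rhd)$, where $\Gamma$ is an attention filter, $\rhd$ is a linear order, and $c(A)$ is always the $\rhd$-best item of $\Gamma(A)$. If an explanation exists, $c$ is a *choice with limited attention*.

By removing items one at a time, any explanation satisfies
$$\Gamma(A)\subseteq B\subseteq A\quad\Longrightarrow\quad \Gamma(B)=\Gamma(A)\ \text{ and }\ c(B)=c(A).\tag{1}$$

**Definition 2.** The *size* of an explanation is $\max_A|\Gamma(A)|$. The *attention span* of a choice with limited attention is the least size of its explanations.

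As in Carpentiere and Petralia (2023), let
$$S_A=\{y\in A: y\ne c(A)\ne c(A\setminus y)\}.$$
We call these items *pivotal* in $A$. By (1), they belong to $\Gamma(A)$. Hence the preference of any explanation is *compatible* with $c$, meaning that $c(A)\rhd y$ for all $A$ and all $y\in S_A$.

**Example 1.** Consider the choice $c(xyz)=c(xz)=x$, $c(xy)=c(yz)=y$, taken from Carpentiere and Petralia (2023). The sets $S_A\cup\{c(A)\}$ do not form an attention filter, since they equal $xz$ at the menu $xyz$ and $x$ at the menu $xz$. Adding $z$ at the latter menu repairs the failure, and the attention span is 2.

## 2. Revealed attention and the size of consideration sets

### 2.1 A logarithmic bound

A switch is informative about several menus. Given a compatible order $\rhd$, let $A^{\downarrow}$ consist of $c(A)$ and the items of $A$ worse than $c(A)$.

**Definition 3.** The *revealed attention* at $A$ is
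$$R_\rhd(A)=\{c(A)\}\cup\bigcup\{S_B: B^{\downarrow}=A^{\downarrow}\}.$$

This is the notion of Masatlioglu, Nakajima, and Ozbay (2012), stated for a given preference.

**Lemma 1.** *If $(\Gamma,\rhd)$ explains $c$, then $R_\rhd(A)\subseteq\Gamma(A)$ for every menu $A$.*

A bound on revealed attention can be stated without reference to a preference. Let $r\ge1$ be an integer.

> **Bounded Attention, BA($r$):** every menu $D$ contains an item $x$ such that, for each $L\subseteq X\setminus D$, the set $\bigcup\{S_A: c(A)=x,\ A\setminus D=L\}$ is contained in $L$ and has at most $r-1$ items.

The item $x$ plays the role of the worst element of $D$. When it is chosen, the rest of $D$ goes unnoticed, so all menus that agree outside $D$ share one consideration set. BA(1) rules out switches, and thus amounts to rationality.

**Lemma 2.** *A choice function satisfies BA($r$) if and only if some compatible order $\rhd$ has $|R_\rhd(A)|\le r$ for every menu $A$.*

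Our main result says that the axiom characterizes small consideration sets up to a logarithmic factor.

**Theorem 1.** *Let $c$ be a choice function on $n$ items, and let $C_r=145\,r^8\,512^r$.*

*(i) If $c$ has an explanation of size at most $r$, then it satisfies BA($r$).*

*(ii) If $c$ satisfies BA($r$), then it has an explanation of size at most $C_r\log n$. Any order as in Lemma 2 can serve as the preference.*

*(iii) For fixed $r$, if $c$ satisfies BA($r$), one such explanation is computable from the choices on menus with at most $2r$ items. The preference, and $\Gamma(A)$ for any given $A$, are obtained in time polynomial in $n$.*

For each selected item, the filter is built by a sequential search among the worse items. The search checks whether certain small groups are available, and retains the groups that it finds.

The constant $C_r$ is large, so the theorem is a statement about growth in $n$. We do not know whether $C_r$ can be made polynomial in $r$. The exponential enters only through Lemma 4 in the Appendix. The sensitivity theorem of Huang (2019) does not apply there, since the number of *additions* that change the choice is unrestricted.

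Theorem 1 also constrains entire models. Denote by $\kappa(c,\rhd)$ the least size of an explanation of $c$ with the compatible order $\rhd$.

**Corollary 1.** *Let $\mathscr P$ be a class of pairs $(c,\rhd)$, with $\rhd$ compatible with $c$, that is closed under restriction of the ground set. Then either $\kappa(c,\rhd)=O(\log n)$ throughout $\mathscr P$, or $\mathscr P$ has members with arbitrarily large $n$ and $\kappa(c,\rhd)\ge\sqrt{n/2}$.*

Thus no such model has a worst-case attention requirement of order $(\log n)^2$ or $n^{1/3}$.

### 2.2 Limits of the bound

One may hope to drop the logarithm, to count switches menu by menu, or to replace the axiom with a finer test on boundedly many items. All three attempts fail.

**Theorem 2.** *There are choices with limited attention of each of the following kinds.*

*(i) For even $n\to\infty$, choices that satisfy BA(2) and have attention span at least $(1-o(1))\log n$.*

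*(ii) For every even $n\ge4$, a choice with $|S_A|\le1$ for all $A$ and attention span at least $n/2$.*

*(iii) For all $t$ and $K$, a choice with attention span above $K$ whose restriction to any set of at most $t$ items has attention span at most 2.*

Part (ii) shows that pooling switches across menus, as in Definition 3, is essential. By part (iii), no finite list of forbidden choice patterns can both admit every choice of span 2 and guarantee a bounded span. Table 1 collects these findings.

| Restriction on a choice with limited attention | Worst-case attention span |
|---|---|
| BA(1) | $1$ |
| BA($r$), for fixed $r\ge2$ | $\Theta(\log n)$ |
| At most one pivotal item per menu | $\Theta(n)$ |
| Span at most 2 on any $t$ items, for fixed $t$ | unbounded |

*Table 1: Growth of the attention span with the number $n$ of items, for even $n$.*

## 3. Identification of the smallest consideration sets

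### 3.1 Small menus suffice

Rational choice is determined by pairs and tested on triples (see Sen, 1971). The next result extends this fact to every attention span. Its hypothesis is necessary for a span of at most $k$.

**Theorem 3.** *Let $c$ be a choice function with $|S_A|\le k-1$ for all $A$.*

*(i) If $|A|>2k$, then $c(A\setminus y)=c(A)$ for a strict majority of the items $y\in A$. Hence the menus with at most $2k$ items determine $c$ among such choice functions.*

*(ii) Suppose that $(\Gamma,\rhd)$ satisfies Definition 1 on the menus with at most $3k$ items, with $|\Gamma(A)|\le k$ there. Then it extends uniquely to an explanation of $c$ of size at most $k$.*

For fixed $k$, all explanations of size at most $k$ are thus described by polynomially many constraints.

### 3.2 Two considered items

These constraints can nevertheless encode arbitrary logical conditions. By a *formula* we mean a conjunction of clauses, each a disjunction of three literals on distinct variables. Deciding whether a formula is satisfiable is NP-complete (Garey and Johnson, 1979).

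**Theorem 4.** *Given the choices from all menus with at most four items, it is NP-complete to decide whether some explanation of size at most 2 generates them.*

*More precisely, for every formula $\varphi$ there is a choice $c_\varphi$ satisfying BA(2), whose items include an item $x$ and the literals $v,\bar v$ of each variable of $\varphi$, with the following property. In any explanation of size at most 2, each set $\Gamma(\{x,v,\bar v\})$ contains exactly one literal. The truth assignments obtained in this way are exactly those that satisfy $\varphi$.*

Therefore, minimizing the size of an explanation does not single out the DM's consideration sets, and it cannot be done in polynomial time unless P = NP. This happens within a class of choices for which Theorem 1 efficiently provides consideration sets of logarithmic size.

## Appendix: proofs

Set $c(\varnothing)=*$, a symbol outside $X$, and write $[B,A]=\{D:B\subseteq D\subseteq A\}$.

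Let $f$ be a map defined on the subsets of a finite set. A set $T\subseteq L$ is *sensitive* at $L$ if $f(L\setminus T)\ne f(L)$, and an item $a$ is sensitive if $\{a\}$ is. The map is *$s$-smooth* if at most $s$ items are sensitive at each set. The sensitive items of $c$ at a menu $A$ are $c(A)$ and the members of $S_A$.

***Proof of Lemma 1.*** Every menu satisfies $\Gamma(B)\subseteq B^{\downarrow}\subseteq B$, so $\Gamma(B)=\Gamma(B^{\downarrow})$ by (1). If $B^{\downarrow}=A^{\downarrow}$, then $S_B\subseteq\Gamma(B)=\Gamma(A)$. ∎

***Proof of Lemma 2.*** ($\Longleftarrow$). Let $x$ be the worst item of $D$. If $c(A)=x$ and $A\setminus D=L$, then the items of $S_A$ are worse than $x$, so they lie in $L$. All such menus have the same $A^{\downarrow}$. Hence their pivotal items lie in a single set $R_\rhd(A)\setminus x$.

($\Longrightarrow$). Apply the axiom to $D=X$, rank the resulting item last, delete it from $D$, and repeat. When $x$ is ranked, $X\setminus D$ is the set of items worse than $x$. The axiom then gives compatibility and $|R_\rhd(A)|\le r$ for the menus with $c(A)=x$. ∎

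***Proof of Theorem 1.*** Part (i) follows from Lemmas 1 and 2. The other parts rest on three auxiliary results.

**Lemma 3.** *Given a map $f$ and sets $B_1,\dots,B_q,W$, there is $V\supseteq W$ such that $f(B_i\cap V)=f(B_i)$ for all $i$, and each item of $V\setminus W$ is sensitive at some $B_i\cap V$. If $f$ is $s$-smooth, then $|V\setminus W|\le sq$.*

*Proof.* Take an inclusion-minimal $V\supseteq W$ that preserves the $q$ values. ∎

**Lemma 4.** *An $s$-smooth map, with $s\ge1$, has at most $s8^s$ pairwise disjoint sensitive sets at any $L$.*

*Proof.* Let $T_1,\dots,T_b$ be such sets, and assume $b\ge s$. Apply Lemma 3 to $L,L\setminus T_1,\dots,L\setminus T_b$ with $W=\varnothing$, and intersect all sets with $V$. We may thus suppose $|L|\le s(b+1)$, so the average size of the $T_j$ is at most $s+1$.

Removing the items of $T_j$ one at a time, we find $L_j\subseteq L$ and $y_j\in T_j$ such that $y_j$ is sensitive at $L_j$ and $|L_j|\ge|L|-|T_j|+1$. Let $\mathcal Z_j$ be the family of subsets of $L_j$ at which $y_j$ is sensitive.

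If $D\in\mathcal Z_j$ and $D\setminus a\notin\mathcal Z_j$, then $a$ is sensitive at $D$ or at $D\setminus y_j$. There are at most $2s$ such items $a$. Let $N_i$ count the members of $\mathcal Z_j$ of size $|L_j|-i$. Double counting gives
$$(i+1)N_{i+1}\ge(|L_j|-i-2s)N_i,\qquad N_0=1.$$
When $|L_j|\ge2s$, it follows that $N_i\ge\binom{|L_j|-2s}{i}$, and so $|\mathcal Z_j|\ge2^{|L_j|-2s}$. The last inequality is trivial when $|L_j|<2s$.

The $y_j$ are distinct, so each subset of $L$ lies in at most $s$ of the families. By convexity,
$$s\,2^{|L|}\ \ge\ \sum_j2^{|L|-|T_j|+1-2s}\ \ge\ b\,2^{|L|-3s}.\qquad∎$$

A *star* with centre $C$ is a family $\mathcal S$ of supersets of $C$ such that $L\in\mathcal S$ implies $[C,L]\subseteq\mathcal S$. An intersection of stars is a star, centred at the union of their centres.

A *search* on a set $Y$ is a finite binary tree whose internal nodes ask questions of the form "is $E\subseteq L$?" about an input $L\subseteq Y$. For a node $v$, let $\mathcal K_v$ be the family of inputs that reach $v$. Let $W_v$ be the union of the sets $E$ answered positively on the way to $v$. Deleting items outside $W_v$ changes none of these answers, so $\mathcal K_v$ is a star with centre $W_v$.

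A star $\mathcal S$ with centre $C$ is *alive* at $v$ if it meets $\mathcal K_v$. Equivalently, $C\cup W_v\in\mathcal S\cap\mathcal K_v$.

**Lemma 5.** *Consider a node $v$ and at most $N$ labelled stars, where $N\ge2$. Suppose that each centre has at most $\ell$ items outside $W_v$, and that no member of $\mathcal K_v$ lies in two stars with different labels. Then the search can be continued from $v$ so that, at each new leaf $u$, all stars alive have the same label and $|W_u\setminus W_v|\le5\ell\log N$.*

*Proof.* At the current node $u$, call two stars *rivals* if both are alive and their labels differ. Let $M$ be the number of pairs of rivals, and stop if $M=0$.

For rivals $\mathcal S,\mathcal S'$ with centres $C,C'$, say that $\mathcal S'$ *excludes* $\mathcal S$ if $W_u\cup C\cup C'\notin\mathcal S\cap\mathcal K_u$. By hypothesis, at least one of the two excludes the other. Suppose we ask whether $C'\subseteq L$. After a negative answer, $\mathcal S'$ is no longer alive. After a positive answer, no star excluded by $\mathcal S'$ is alive, because $\mathcal S\cap\mathcal K_u$ is a star with centre $W_u\cup C$.

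Let $d(\mathcal S)$ be the number of rivals of $\mathcal S$, and let $w_\lambda$ be the sum of $d$ over the stars with label $\lambda$. Then $\sum_\lambda w_\lambda=2M$ and $w_\lambda\le M$. Summing over unordered pairs of rivals,
$$\sum d(\mathcal S)\,d(\mathcal S')=\tfrac12\Big(4M^2-\sum_\lambda w_\lambda^2\Big)\ge M^2.$$
Averaging with weights $d(\mathcal S')/2M$, some $\mathcal S'$ excludes stars whose values of $d$ sum to at least $M/2$. Ask about its centre. A positive answer removes at least $M/4$ pairs of rivals.

Each answer eliminates a star, so the process ends. Initially $M\le N^2/2$. Hence any path has at most $1+\log_{4/3}(N^2/2)\le5\log N$ positive answers, each adding at most $\ell$ items. ∎

We now prove part (ii). Fix $\rhd$ as in Lemma 2. Then $c$ is $r$-smooth, and by Lemma 4 it has at most $b=r8^r$ disjoint sensitive sets at any menu. Put $k=6rb$.

Fix an item $x$, and let $Y$ be the set of items worse than $x$. For $L\subseteq Y$, define
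$$Q(L)=\bigcup\{S_A:c(A)=x,\ A\cap Y=L\}.$$
Then $Q(L)\subseteq L$ and $|Q(L)|\le r-1$. We construct a search on $Y$ such that $Q(L)\subseteq W_u$ whenever $L$ reaches the leaf $u$.

*Step 1: the rank of a node.* For $U\subseteq X\setminus Y$ and $y\in Y$, let $h_{U,y}(L)=1$ if $c(U\cup L)=x$ and $y\in S_{U\cup L}$, and let $h_{U,y}(L)=0$ otherwise. Thus $y\in Q(L)$ if and only if $h_{U,y}(L)=1$ for some $U$.

Let $T$ be sensitive for $h_{U,y}$ at $L$. If $y\notin T$, then $T$ is sensitive for $c$ at $U\cup L$ or at $(U\cup L)\setminus y$. If $y\in T$, then $h_{U,y}(L)=1$, so $\{y\}$ is sensitive for $c$ at $U\cup L$. Hence $h_{U,y}$ is $2r$-smooth and has at most $2b$ disjoint sensitive sets at any $L$.

For a node $v$, consider all triples $(U,y,L)$ with $y\notin W_v$, $L\in\mathcal K_v$ and $h_{U,y}(L)=1$. The *rank* $\rho(v)$ is the largest number of pairwise disjoint subsets of $L\setminus W_v$ that are sensitive for $h_{U,y}$ at $L$, over all these triples. It is 0 if there is no triple.

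The rank is at most $2b$ and does not increase along a path. In any triple the set $\{y\}$ is sensitive. Therefore $\rho(v)=0$ implies $Q(L)\subseteq W_v$ for all $L\in\mathcal K_v$.

*Step 2: one round of the search.* Suppose that a round starts at $v$. For $y\in E\subseteq Y$ with $|E|\le k$, define the star
$$\mathcal S(E,y)=\{L\supseteq W_v\cup E:\ y\in Q(L')\text{ for all }L'\in[W_v\cup E,L]\}.$$
There are at most $n^k$ pairs $(E,y)$. For a node $u$ of the round and $L\in\mathcal K_u$, put
$$\Lambda_u(L)=\{y\notin W_u: L\in\mathcal S(E,y)\text{ for some }E\}.$$
This is a subset of $Q(L)$, so it has at most $r-1$ items. It can only shrink as the search proceeds.

Suppose that $|\Lambda_u(L)|\le j$ for all $L\in\mathcal K_u$, where $j\ge1$. Form all intersections of $j$ stars $\mathcal S(E,y)$ with distinct items $y\notin W_u$, and label each intersection by the set of these $j$ items. No member of $\mathcal K_u$ lies in two intersections with different labels. Apply Lemma 5 with $N=n^{jk}$ and $\ell=jk$. If a label $J$ remains alive, ask also whether $J\subseteq L$.

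At each resulting node $u'$ we have $|\Lambda_{u'}(L)|\le j-1$ for all $L\in\mathcal K_{u'}$. Otherwise $\Lambda_{u'}(L)$ would be the surviving label $J$. Since it is contained in $L$, the last answer would be positive, giving $J\subseteq W_{u'}$. This contradicts the definition of $\Lambda_{u'}$.

The round performs this operation for $j=r-1,\dots,1$. At each of its final nodes $u$, the set $\Lambda_u(L)$ is empty for all $L\in\mathcal K_u$. The number of items added is at most
$$\sum_{j=1}^{r-1}\big(5j^2k^2\log n+j\big)\le2r^3k^2\log n.$$

*Step 3: a round lowers a positive rank.* Suppose that a round leads from $v$ to $u$, and that $\rho(u)=\rho(v)=\rho\ge1$. Take $h=h_{U,y}$, $L\in\mathcal K_u$ and disjoint sets $T_1,\dots,T_\rho\subseteq L\setminus W_u$ that attain $\rho(u)$.

Apply Lemma 3 to $h$ and the sets $L,L\setminus T_1,\dots,L\setminus T_\rho$, with $W=W_u$, and intersect these sets with $V$. We still have $L\in\mathcal K_u$ and $h(L)=1$, and the $T_i$ remain sensitive. Now $E=L\setminus W_u$ contains $y$ and has at most $2r(\rho+1)\le k$ items.

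No subset of $W_u\setminus W_v$ is sensitive for $h$ at $L$, since together with the $T_i$ it would give $\rho(v)\ge\rho+1$. Hence $h=1$ on the whole interval $[W_v\cup E,L]$. This means that $L\in\mathcal S(E,y)$, so $y\in\Lambda_u(L)$, contrary to Step 2.

*Step 4: the filter.* After $2b$ rounds every leaf has rank 0. Let $\Phi_x(L)$ be the set $W_u$ at the leaf $u$ reached by $L$. Then $Q(L)\subseteq\Phi_x(L)\subseteq L$, deleting an item outside $\Phi_x(L)$ does not change $\Phi_x(L)$, and
$$|\Phi_x(L)|\le4br^3k^2\log n=144\,r^5b^3\log n.$$
Carry out the construction for every $x$. For a menu $A$ with $c(A)=x$, define
$$\Gamma(A)=\{x\}\cup\Phi_x(A^{\downarrow}\setminus x).$$
The best item of $\Gamma(A)$ is $c(A)$, and $S_A\subseteq\Gamma(A)$. If $y\in A\setminus\Gamma(A)$, then $c(A\setminus y)=x$ and the value of $\Phi_x$ is unchanged. Thus $\Gamma$ is an attention filter, of size at most $1+144r^5b^3\log n\le C_r\log n$. This proves (ii).

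For part (iii), fix $r$. By Theorem 3(i), whose proof is independent, the choice from any menu with $O(\log n)$ items can be computed in polynomial time by recursion over its subsets.

If an item $x\in D$ fails the condition in BA($r$), the failure is witnessed by the choices from at most $2r$ menus. By Lemma 3, it is then witnessed within a set of at most $2r^2$ items. So the order built in the proof of Lemma 2 is computable in polynomial time.

To compute $\Phi_x(L)$, follow only the path of $L$, breaking all ties by a fixed enumeration. There are boundedly many applications of Lemma 5, each with polynomially many stars and questions. Deciding whether a star is alive, or excludes another, requires only the previous answers and the values of $Q$ on the subsets of a set with $O(\log n)$ items. In evaluating $Q$, Lemma 3 allows us to restrict to $|U|\le2r$. Hence each step takes polynomial time.

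It remains to find $c(A)$ for a large menu $A$. For each $x\in A$, compute $G_x=\{x\}\cup\Phi_x(\{y\in A:x\rhd y\})$. Then $x=c(A)$ if and only if $c(G_x\cup E)=x$ for all $E\subseteq A$ with $|E|\le r$. Necessity follows from (1), and sufficiency from Lemma 3 with $B_1=A$ and $W=G_x$. ∎

***Proof of Corollary 1.*** If $|R_\rhd(A)|$ is bounded throughout $\mathscr P$, apply Theorem 1. Otherwise, for each $j\ge1$, some member has menus $B_1,\dots,B_j$ with the same $B_i^{\downarrow}$ and distinct items $y_i\in S_{B_i}$.

Apply Lemma 3 to the $2j$ menus $B_i$ and $B_i\setminus y_i$, with $W=\varnothing$, and restrict the pair to $V$. Let $\kappa$ be the least size of an explanation with the restricted order. Lemma 1 gives $|V|\ge\kappa\ge j+1$. Each item of $V$ is sensitive at one of $2j$ menus of the restriction, so $|V|\le2j\kappa\le2\kappa^2$. ∎

***Proof of Theorem 2.*** Let $Y$ be a set of $m\ge1$ items with an irreflexive relation, read "beats". Add an item $x$, a *decoy* $z_y$ for each $y\in Y$, and one more decoy $z_0$, so that $n=2m+2$. Fix an order that ranks the $z_y$ first, then $z_0$, then $x$, and then $Y$. Define $c(A)$ as follows.

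- If $A$ has no decoy or at least two, choose its best item.
- If its only decoy is $z_y$, choose $x$ when $x,y\in A$ and $y$ beats every other item of $A\cap Y$. Otherwise choose $z_y$.
- If its only decoy is $z_0$, choose $z_0$ when $x\in A$ or $A=\{z_0\}$. Otherwise choose the best item of $A\cap Y$.

The only possible pivotal items are these:

- the worse decoy, when there are exactly two;
- the item $y$, when $x$ is chosen in the presence of $z_y$;
- the item of $(A\cap Y)\setminus y$ not beaten by $y$, when there is exactly one and $z_y$ is the only decoy;
- the item $x$, when $z_0$ is chosen.

Hence $|S_A|\le1$ and the order is compatible. By Lemma 2 and Theorem 1 with $r=n$, $c$ is a choice with limited attention.

Take any explanation $(\Gamma,\rhd)$. The item $z_0$ is pivotal in $\{z_y,z_0,x,y\}$, and $x$ is pivotal in $\{z_0,x,y\}$. Thus $z_y\rhd z_0\rhd x$ for every $y$. Write $\Gamma(\{x\}\cup Y)=\{x\}\cup W$ with $W\subseteq Y$. We claim that
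$$\text{no item of }Y\setminus W\text{ beats every item of }W.\tag{2}$$
Suppose $y$ does, and let $B=\{x,y,z_y\}\cup W$. Then $c(B)=x$, so $z_y\notin\Gamma(B)$. By (1), $\Gamma(B)=\Gamma(B\setminus z_y)=\{x\}\cup W$. But $y$ is pivotal in $B$, a contradiction.

(i) Let "beats" be a tournament. If a decoy is chosen, then $A^{\downarrow}=A$. If $x$ is chosen, a pivotal item must beat all other items of $A\cap Y$, so it is determined by $A^{\downarrow}$. If an item of $Y$ is chosen, nothing is pivotal. Hence BA(2) holds by Lemma 2.

As in Erdős (1963), draw the tournament at random. The probability that some set of $q$ items is not entirely beaten by another item is at most $m^q(1-2^{-q})^{m-q}$. For fixed $\varepsilon\in(0,1)$, $q=\lfloor(1-\varepsilon)\log m\rfloor$ and large $m$, this is below 1. For a tournament outside this event, (2) gives $|W|>q$.

(ii) Let every item of $Y$ beat every other. Then (2) forces $W=Y$, so the span is at least $m+1=n/2$.

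(iii) Anbalagan et al. (2015) prove that, for all $t$ and $K$, some finite digraph has no directed cycle of length at most $t$, while each set of at most $K$ vertices has a common in-neighbour. Use its arcs as the relation "beats". Then (2) gives $|W|>K$.

On a set of at most $t$ items the relation is acyclic, so it extends to a linear order $>$. On this set define $\Gamma(A)$ as follows.

- With at least two decoys, take the two best decoys.
- If $x$ is chosen, take $x$ and the $>$-greatest item of $A\cap Y$, if any.
- If $z_y$ is chosen as the only decoy, take $z_y$ and the best item of $(A\cap Y)\setminus y$ not beaten by $y$, if any.
- If $z_0$ is chosen, take $A\cap\{z_0,x\}$.
- If an item of $Y$ is chosen, take that item alone.

In each case, removing an item outside $\Gamma(A)$ preserves both the case and the set. With the order fixed at the start, this is an explanation of size at most 2. ∎

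***Proof of Theorem 3.*** (i) At most $k<|A|/2$ items are sensitive at $A$. The second claim follows by induction on $|A|$.

(ii) We extend $\Gamma$ by induction on $|A|>3k$, without using $c$. For $a\in A$, put $B_a=\Gamma(A\setminus a)$, and partition $A$ into classes according to the value of $B_a$. If $B_a\ne B_{a'}$, then
$$a\in B_{a'}\quad\text{or}\quad a'\in B_a,\tag{3}$$
since otherwise both sets equal $\Gamma(A\setminus\{a,a'\})$.

Thus at most $k|A|$ unordered pairs of items lie in different classes. Some item then has at most $2k$ items outside its class $P$, so $|P|\ge|A|-2k>k$. Let $B$ be the value on $P$. For any $a'\notin P$ we can pick $a\in P\setminus B_{a'}$, and (3) gives $a'\in B$. Hence $A\setminus B\subseteq P$, and setting $\Gamma(A)=B$ satisfies the filter condition.

The extension is unique, because $\Gamma(A)$ must equal $B_a$ for at least $|A|-k>|A|/2$ items $a$. The choice generated by $(\Gamma,\rhd)$ has at most $k-1$ pivotal items per menu and agrees with $c$ on small menus. By (i), it equals $c$. ∎

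***Proof of Theorem 4.*** By the extension argument just given, it suffices to exhibit a preference and a filter on the menus with at most six items. So the problem is in NP.

For hardness we use an orientation problem of a kind known to be intractable (Bodirsky and Guzmán-Pro, 2025), and give a direct reduction.

*The graph.* For each variable of $\varphi$, create two adjacent vertices $v,\bar v$. For each clause $\ell_0\vee\ell_1\vee\ell_2$, create three new vertices $p_0,p_1,p_2$ and, with indices modulo 3, the edges
$$p_ip_{i+1},\qquad p_i\ell_i,\qquad p_i\bar\ell_i,\qquad \ell_ip_{i+1}.$$
Call the arcs $p_i\to\bar\ell_i$ and $\ell_i\to p_{i+1}$ *forced*. The maximal cliques are the triangles $\{p_0,p_1,p_2\}$, $\{p_i,\ell_i,\bar\ell_i\}$ and $\{p_i,\ell_i,p_{i+1}\}$. Every edge has an endpoint that is the tail of some forced arc.

*The choice.* The items are the vertices, an item $x$, and a *marker* $d_{uw}$ for each forced arc $u\to w$. This marker is declared adjacent to $u$ and $w$ only. Rank $x$ first, then the markers, and then the vertices. Fix a list of the nonadjacent pairs of items other than $x$. Define $c_\varphi(A)$ by three cases.

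(a) If $A\setminus x$ contains a nonadjacent pair, choose the better item of the first such pair.

(b) If (a) does not apply, $x\in A$, and $u\in A$ whenever $d_{uw}\in A$, choose $x$.

(c) Otherwise choose the best item of $A\setminus x$.

In case (a), only the worse item of the pair can be pivotal. The pair is also the first one in $A^{\downarrow}$, so it is determined by $A^{\downarrow}$. In case (b), $A^{\downarrow}=A$ has at most one marker $d_{uw}$, and only $u$ can be pivotal. In case (c), nothing is pivotal. Thus $c_\varphi$ satisfies BA(2).

*From explanations to assignments.* Take any explanation of size at most 2. For a forced arc $u\to w$, the item $u$ is pivotal in $\{x,u,w,d_{uw}\}$, where $x$ is chosen. By (1),
$$\Gamma(\{x,u,w\})=\Gamma(\{x,u\})=\{x,u\}.$$
Let $L$ be an edge or a triangle of vertices. It contains the tail of a forced arc, so (1) rules out $\Gamma(\{x\}\cup L)=\{x\}$. Hence this consideration set consists of $x$ and one vertex of $L$.

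Orient each edge away from its considered vertex. The orientation includes the forced arcs. By (1), the considered vertex of a triangle points to the other two, so no triangle is cyclic.

Declare $\ell$ true when $\ell\to\bar\ell$. If $\ell_i$ is false, then $p_i\to\bar\ell_i\to\ell_i$ gives $p_i\to\ell_i$. Together with $\ell_i\to p_{i+1}$, this gives $p_i\to p_{i+1}$. Three false literals would make the clause triangle cyclic, so the assignment satisfies $\varphi$.

*From assignments to explanations.* Given a satisfying assignment, keep the forced arcs and orient each variable edge away from its true literal. Put $\ell_i\to p_i$ if $\ell_i$ is true, and $p_i\to\ell_i$ otherwise. In each clause put $p_i\to p_{i+1}$, except that the arc is reversed at one index whose literal is true.

Every clique of vertices now has a *source*, a vertex pointing to all the others. Indeed, the clause triangle is not cyclic. The other two triangles with index $i$ have source $\ell_i$ if $\ell_i$ is true, and $p_i$ otherwise.

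In case (a), let $\Gamma(A)$ be the first nonadjacent pair. In case (b), let it consist of $x$ and the source of the vertices in $A$, if there are any. In case (c), let it be $\{c_\varphi(A)\}$. If $d_{uw}$ is present in case (b), the source is $u$. It follows that removing an item outside $\Gamma(A)$ always preserves the case and the set. This explanation has size at most 2 and yields the given assignment.

Finally, the choices of $c_\varphi$ on menus with at most four items are computable in polynomial time. By Theorem 3(i), an explanation of size at most 2 generates them if and only if it explains $c_\varphi$. Such an explanation exists exactly when $\varphi$ is satisfiable. ∎
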